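# Warmstarting Second-order Cone Programs at a Cost Determined by the Cones that Move

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the cost of returning to the central path of a second-order cone programming (SOCP) problem after its data have changed. Suppose that, relative to the previous solution, effectively $r$ of the $k$ cones move, each by a factor of at most $\exp\Lambda$. Which cones move is unknown. For cones of bounded dimension, we give an infeasible interior point method (IPM) that needs $\tilde O(r^4\Lambda)$ linear system solves in total, so that $k$ enters only through logarithms. The number of solves is thus polynomial in the Riemannian distance between the old and new central points. Earlier bounds are exponential in this distance or contain a power of the problem size, even for linear programming. A deterministic variant handles cones of any dimension in $O(r^4\Lambda)$ matrix operations. We also give instances with $r=2$ on which the new method needs polylogarithmically many solves, while standard short-step infeasible IPMs need $\Omega(k^{1/2}\log k)$ steps from the same warm start.

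## 1 Introduction

One expects a problem to be cheap to solve again when only a small part of its solution has changed. The complexity theory of IPMs has offered little support for this expectation. Chen, Yang, Wang, Gan and Chen (2022) prove an $O(k^{1/2}\log\epsilon^{-1})$ bound for a homogeneous and self-dual IPM for SOCP, and ask when warm starting improves it. For the scheme of Skajaa, Andersen and Ye (2013), they give conditions under which the argument of the logarithm decreases. The factor $k^{1/2}$ remains, as it does for the smoothing scheme of Chen, Goulart and Jones (2025).

Bounds without this factor are known for restricted changes. Yıldırım and Wright (2002) for linear programming, and Harish (2026) for SOCP, treat perturbations so small that Newton's method absorbs them directly. Goffin and Vial (2000) restore an analytic center in $O(q\log(q+1))$ steps after $q$ given central cuts are added.

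For a general change, the natural measure is the distance $D$ between the old and new central points in the Riemannian metric of the barrier. Nesterov and Todd (2002) show that this distance bounds the number of short steps from below, and that the feasible primal-dual central path is nearly a geodesic. Nesterov and Nemirovski (2008) compare primal central paths in bounded sets with geodesics, losing a factor of about $k^{1/4}$. The geodesic Newton method of Permenter (2020) accepts an infeasible start and gives a bound free of $k$, but in terms of a divergence that can be exponential in $D$. The function gap in the path-following bound of Dvurechensky and Nesterov (2024) can likewise be exponential in $D$. The exponential matters: at duality gap $\epsilon$, a single change of the active set already makes $D$ of order $\log\epsilon^{-1}$.

We show that both the exponential and the power of $k$ can be removed. The results are as follows.

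- If $r$ cones move by factors of at most $\exp\Lambda$, in the sense of Eq. (5), then $\tilde O(\bar n^2r^4\Lambda)$ solves suffice, where $\bar n$ is the largest cone dimension. The remaining work is nearly linear in the number of variables and polynomial in $\bar n$, $r$ and $\Lambda$. All the data may change, and no condition number appears (Theorem 1a).
- For cones of any dimension, $O(r^4\Lambda)$ dense matrix operations suffice deterministically (Theorem 1b).
- Without knowledge of $r$ or $\Lambda$, $\tilde O(\bar n^2(1+D)^9)$ solves suffice (Theorem 2).
- Standard short-step infeasible IPMs cannot attain such bounds, however they update the barrier parameter (Theorem 3).

The method repeatedly centers a problem with shifted cones. It then determines, for every cone separately, roughly where that cone would move if its barrier alone received a large weight. These $k$ *probes* halve the uncertainty in all cones at once. Each probe depends only on the large entries of one projection matrix, and a few solves recover those entries for all probes together.

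Several ingredients come from earlier work. The centering step and its descent identity are due to Permenter (2020). Shifted barriers were used for warm starting by Freund (1991). Rescaling from coordinatewise bounds goes back to Chubanov (2015), and the probes are related to the max central path of Allamigeon et al. (2022). They are computed by the relaxation method of Motzkin and Schoenberg (1954). The large entries are found by the sketch of Charikar, Chen and Farach-Colton (2004) with standard bit tests; van den Brand et al. (2020) use such sketches in an IPM to lower the cost of an iteration.

Section 2 describes the problem and the method, and Section 3 proves the complexity bound. Section 4 derives its consequences for warm starting and proves the lower bound.

### 1.1 Notation and terminology

The cone is $\mathcal K=\mathcal K^1\times\dots\times\mathcal K^k\subset\mathcal R^n$, where $\mathcal K^i=\{(t,\bar v)\in\mathcal R^{n_i}:t\ge\|\bar v\|\}$. A factor with $n_i=1$ is a linear cone, and $\bar n=\max_in_i$. We write $v_i$ for the $i$-th block of $v$ and $\langle u,v\rangle_i=u_i^Tv_i$. The relations $u\succeq v$ and $u\succ v$ mean $u-v\in\mathcal K$ and $u-v\in\operatorname{int}(\mathcal K)$, and are also used for single blocks. The unit element $e$ has blocks $(1,0,\dots,0)$, and $\|\cdot\|$ is the Euclidean norm.

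Computations use exact real arithmetic, including square roots and exponentials. The symbol $\tilde O$ hides powers of $\log(2nr\Lambda/\zeta)$, where $\zeta$ is the failure probability. All other hidden constants are absolute.

## 2 The SOCP problem and the warm started IPM

### 2.1 The SOCP problem

We consider the pair

$$\min\{c^Tx:Ax=b,\ x\in\mathcal K\},\qquad \max\{b^Ty:A^Ty+s=c,\ s\in\mathcal K\}.\tag{1}$$

The matrix $A$ has full row rank, and both problems are assumed strictly feasible. A *warm start* is a point $x_o\succ0$ together with a number $\mu>0$. Typically these are the last iterate and barrier parameter of a previous problem with different $A$, $b$ and $c$. The point $x_o$ need not satisfy any equation.

### 2.2 Important concepts about SOCP

We first recall standard facts about the Jordan algebra of $\mathcal K$ (Faraut and Korányi, 1994; Tsuchiya, 1999). A block $v_i=(t,\bar v)$ has two eigenvalues $\lambda_\pm=t\pm\|\bar v\|$, which coincide if $n_i=1$. Scalar functions act on the eigenvalues; this defines $v^2$, $v^{-1}$, $\exp v$ and $\ln v$. The number $\langle f(v),g(v)\rangle_i$ is the mean of $fg$ over the two eigenvalues. With $|v_i|=\max|\lambda_\pm|$, we have $\|v_i\|\le|v_i|\le\sqrt2\|v_i\|$. The cone is self-dual, and

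$$\sum_i\|v_i\|\le\sqrt2\,e^Tv,\qquad \|v\|_1\le\sqrt{2\bar n}\,e^Tv\qquad\text{for }v\succeq0.\tag{2}$$

For $w\succ0$, let $T_w$ be the quadratic representation of $w^{1/2}$. It is block diagonal, symmetric and positive definite, maps $\mathcal K$ onto $\mathcal K$, and can be applied in $O(n)$ operations. The eigenvalues of its $i$-th block lie between those of $w_i$. For $v\succ0$ and $t>0$,

$$\begin{gathered}T_we=w,\qquad T_w^{-1}=T_{w^{-1}},\qquad T_{tw}=tT_w,\\ (T_wv)^{-1}=T_w^{-1}v^{-1},\qquad \langle e,\ln T_wv\rangle_i=\langle e,\ln w+\ln v\rangle_i.\end{gathered}\tag{3}$$

Every pair $x,s\succ0$ has a unique *scaling point* $v\succ0$ with $T_v^{-1}x=T_vs$, given blockwise by a closed formula.

The *central point* of Eq. (1) at $\mu$ is the unique feasible pair with $x^*\succ0$ and $s^*=\mu(x^*)^{-1}$. The neighborhood $\mathcal N_2(\gamma)$ consists of the pairs $x,s\succ0$ with

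$$\sqrt2\,\bigl\|T_xs-(x^Ts/k)e\bigr\|\le\gamma\,x^Ts/k.\tag{4}$$

Both sides are invariant under $(x,s)\mapsto(T_w^{-1}x,T_ws)$ (Tsuchiya, 1999, Proposition 2.4). Our task is to find a feasible pair in $\mathcal N_2(\gamma)$ with $x^Ts\le k\mu$. Such a pair solves the new problem to the accuracy of the old one.

Secondly, we measure the quality of the warm start. Let $u=\ln(T_{x_o}^{-1}x^*)$ and

$$D=\|u\|,\qquad \Lambda_*=\max_i|u_i|,\qquad r_*=\sum_{i=1}^k\min\{1,|u_i|^2\}.\tag{5}$$

Here $D$ is the Riemannian distance from $x_o$ to $x^*$ for the barrier $-e^T\ln x$. The quantity $r_*\le k$ is the effective number of cones that move. A cone contributes at most $1$ however far it moves, and a small relative change $t$ contributes about $t^2$.

Thirdly, we need two proximity measures. For $w,z,x,s\succ0$, define

$$\begin{aligned}\delta_i(w,z)&=\langle w^{-1},z\rangle_i+\langle w,z^{-1}\rangle_i,& h_i(w,z)&=\delta_i(w,z)-2,\\ \omega_i(z)&=\langle e,z-e-\ln z\rangle_i,& \psi_i(x,s)&=\langle x,s\rangle_i-1-\langle e,\ln x+\ln s\rangle_i.\end{aligned}$$

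The symbols $h$, $\omega$ and $\psi$ denote the sums over $i$.

**Lemma 1.** The following relations hold.

a) $\psi_i(x,s)=\omega_i(x)+\omega_i(s)+\langle x-e,s-e\rangle_i=\psi_i(T_w^{-1}x,T_ws)$.

b) $\psi_i(x,s)\ge0$ and $\langle x,s\rangle_i\le2\psi_i(x,s)+2$.

c) If $z_i\succeq e/2$, then $\omega_i(z)\le\min\{\|z_i-e\|,\|z_i-e\|^2\}$.

d) $\|z-e\|\le2+4\omega(z)$.

e) With $Z=T_w^{-1}z$, we have $h_i(w,z)=\langle e,Z+Z^{-1}-2e\rangle_i\ge0$ and $\|Z_i-e\|^2+\|Z_i^{-1}-e\|^2\le2h_i+2h_i^2$.

*Proof.* Part a) follows by expansion and Eq. (3), which also gives $\psi_i(x,s)=\omega_i(T_xs)$. Put $\phi(\lambda)=\lambda-1-\ln\lambda$. Part b) follows from $\phi(\lambda)\ge\max\{0,\lambda/2-1\}$. Part c) follows from $\phi(1+t)\le\min\{|t|,t^2\}$ for $t\ge-1/2$.

For d), put $a=\|z-e\|$. The inequality $\phi(1+t)\ge t^2/(2+2|t|)$ gives $\omega(z)\ge a^2/(2+2\sqrt2a)$, which is at least $a/4$ when $a\ge2$.

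For e), use Eq. (3) and the identity $(\lambda-1)^2+(\lambda^{-1}-1)^2=g(g+2)$, where $g=\lambda+\lambda^{-1}-2$. Each eigenvalue of $Z_i$ has $0\le g\le2h_i$. **Q.E.D.**

### 2.3 The warm started IPM for SOCP

Replace $A$ by $AT_{x_o}$ and $c$ by $T_{x_o}c/\mu$. After this scaling,

$$x_o=e,\qquad\mu=1,\qquad x^*=\exp u,\qquad s^*=\exp(-u).$$

For data $(b',c')$, the *center* is the primal part of the central point at parameter $1$.

A *solve* is one linear system with a matrix $AT_w^2A^T$ and one right-hand side, together with $O(1)$ products with $A$ or $A^T$ and $O(n)$ further operations. This is the work of an ordinary iteration with the Nesterov–Todd direction. One solve applies the orthogonal projector $P_w$ onto $L_w=\ker(AT_w)$ to a vector.

Given $r\ge\max\{1,r_*\}$ and $\Lambda\ge\max\{1,\Lambda_*\}$, set

$$\theta=10^{-8}/r,\qquad M=125r/\theta,\qquad\kappa=1/(16\bar nM).$$

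Thus $M=O(r^2)$. The constants are not optimized. The method uses four procedures.

**Center$(b',c',w,\epsilon)$.** Compute

$$AT_w^2A^Ty=b'-2Aw+AT_w^2c',\qquad d=e-T_w(c'-A^Ty).\tag{6}$$

If $\|d\|\le\epsilon$, return $w,d,y$. Otherwise replace $w$ by $T_w\exp\bigl(d/(4+4\|d\|^2)\bigr)$ and repeat. By Eq. (6), the triple $(T_w(e+d),\,y,\,T_w^{-1}(e-d))$ always satisfies the primal and dual equations for $(b',c')$.

**Shift$(w,H)$.** Let $N=1+\theta H$ and

$$J(w,H)=\{i:\langle e,w+w^{-1}\rangle_i>2H\}.$$

For $i\in J$, set $\alpha_i=\theta Hw_i$, $\beta_i=\theta Hw_i^{-1}$ and $w_i^0=w_i$. For $i\notin J$, let $\rho(\lambda)$ be the positive root of

$$(1+\rho H\lambda)(1+\rho H/\lambda)=N^2.\tag{7}$$

Obtain $\alpha_i$ and $\beta_i$ by applying the functions $\rho(\lambda)H\lambda$ and $\rho(\lambda)H/\lambda$ to $w_i$. Set $w_i^0=(e+\alpha_i)/N$, so that $(w_i^0)^{-1}=(e+\beta_i)/N$. Return

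$$b'=(b+A\alpha)/N,\qquad c'=(c+\beta)/N,\qquad w^0.$$

**Sketch$(w)$.** For $P=P_w$, return a sparse matrix $\tilde P$ whose entries satisfy

$$|\tilde P_{jl}-P_{jl}|\le\kappa,\qquad|\tilde P_{jl}|\le2|P_{jl}|.\tag{8}$$

Lemma 4 gives the construction. The *dense variant* of the method uses $\tilde P=P$ instead.

**Probe$(\tilde P,i)$.** The variable is a pair $p=(\xi,\eta)$, initially zero, in the set

$$\Omega=\{(\xi,\eta):\xi,\eta\succeq0,\ e^T(\xi+\eta)\le M\}.$$

Repeat the following steps.

1. Set $\tilde x=2e+\tilde P(\xi+\eta)$ and $\tilde s=2e+(I-\tilde P)(\xi+\eta)$.
2. Take the first case that applies.
   - (C1) If $\xi^T(I-\tilde P)\xi+\eta^T\tilde P\eta>2M$, set $G=-\bigl((I-\tilde P)\xi,\tilde P\eta\bigr)/M$.
   - (C2) If some $\tilde x_j$ or $\tilde s_j$ is outside $\operatorname{int}(\mathcal K^j)$, choose $f,g\succeq0$ supported on block $j$, not both zero, with $f^T\tilde x+g^T\tilde s\le0$.
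   - (C3) Let $v_i$ be the scaling point of $(\tilde x_i,\tilde s_i)$ and $m=T_{v_i}\tilde s_i$. If $m\not\succeq\sqrt M\,e$, choose $q\in\mathcal K^i$ with $q^T(m-\sqrt M\,e)<0$. Set $f=T_{v_i}^{-1}q$ and $g=T_{v_i}q$ on block $i$, and zero elsewhere.
   - Otherwise, return $v_i$.
3. In cases (C2) and (C3), rescale $(f,g)$ so that $e^T(f+g)=1$. Set $G=(F,F)$, where $F=\tilde P^Tf+(I-\tilde P)^Tg$.
4. Obtain $\hat G$ from $G$ by zeroing each of its $2k$ blocks with $|G_j|\le1/(16M)$. Replace $p$ by the Euclidean projection of $p+\hat G/(8\|\hat G\|^2)$ onto $\Omega$.

The separating vectors in (C2) and (C3) are read off from the spectral decomposition of one block.

**Algorithm 1: A warm started infeasible IPM for SOCP**

**Input:** the scaled data $A,b,c$, the bounds $r,\Lambda$, and $\gamma\in(0,1/3)$.

1. Set $w=e$ and $H=2\exp\Lambda$.
2. While $\theta H\ge1$, perform one *stage*:
   - $(b',c',w^0)=\text{Shift}(w,H)$;
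   - $(\hat w,d,y)=\text{Center}(b',c',w^0,1/8)$;
   - $\tilde P=\text{Sketch}(\hat w)$;
   - $v_i=\text{Probe}(\tilde P,i)$ for $i=1,\dots,k$;
   - set $w=T_{\hat w}v$ and $H=H/2$.
3. Reset $w_i=e$ for every $i\notin J(w,H)$.
4. Set $(w,d,y)=\text{Center}(b,c,w,\sqrt{\gamma/3})$.

**Output:** $x=T_w(e+d)$, $y$, and $s=T_w^{-1}(e-d)$.

## 3 Analysis of the iteration complexity

The analysis rests on the invariant

$$\delta_i(w,x^*)\le H\qquad\text{for all }i.\tag{9}$$

It holds initially, because $\delta_i(e,x^*)\le2\cosh|u_i|$. We first bound the cost of centering and study the shifted problem. We then analyze the sketch and the probes. Finally we show that each stage preserves Eq. (9), and add up the costs.

### 3.1 The convergence of centering

The next lemma is essentially due to Permenter (2020). We include a proof for our step size and normalization.

**Lemma 2.** If the data $(b',c')$ have center $z$ and $\epsilon\le1/2$, then Center$(b',c',w,\epsilon)$ uses $O(h(w,z)+\log\epsilon^{-1})$ solves.

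*Proof.* Let $Z=T_w^{-1}z$ and $h=h(w,z)$. By feasibility, $Z-e-d\in L_w$ and $Z^{-1}-e+d\in L_w^\perp$. Hence $d=(I-P_w)(Z-e)-P_w(Z^{-1}-e)$, and Lemma 1e) gives $\|d\|^2\le2h+2h^2$. The orthogonality of the same two vectors gives

$$d^T(Z-Z^{-1})=h+\|d\|^2.$$

Let $\sigma=1/(4+4\|d\|^2)$. We have $\exp(\pm\sigma d)\preceq e\pm\sigma d+\sigma^2d^2$ and $d^2\preceq2\|d\|^2e$. Therefore the next value of $h$ satisfies

$$\begin{aligned}h^+&=Z^T\exp(-\sigma d)+(Z^{-1})^T\exp(\sigma d)-2k\\ &\le h-\sigma(h+\|d\|^2)+2\sigma^2\|d\|^2(h+1)\\ &\le h-\tfrac\sigma2(h+\|d\|^2)\le h-\tfrac18\min\{h,1\}.\end{aligned}$$

The procedure stops at the latest when $h\le\epsilon^2/4$. **Q.E.D.**

### 3.2 The shifted problem

Call cone $i$ *heavy* if $|u_i|>1/5$, and *light* otherwise. Let $S$ be the set of heavy cones, which the algorithm does not know. By Eq. (5),

$$|S|+25\sum_{i\notin S}|u_i|^2\le25r.\tag{10}$$

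Assume Eq. (9). A light cone has $x_i^*,s_i^*\succeq\frac45e$, so $\langle e,w+w^{-1}\rangle_i\le\frac54H$. Together with the definition of $J=J(w,H)$, this gives

$$J\subseteq S,\qquad\lambda+\lambda^{-1}\le4H\ \text{ for each eigenvalue }\lambda\text{ of }w_i,\ i\notin J.\tag{11}$$

The pair

$$\bar x=(x^*+\alpha)/N,\qquad\bar s=(s^*+\beta)/N$$

is strictly feasible for $(b',c')$. The shifted problem therefore has a center $z$. The shifts are designed so that the following bounds involve neither $H$ nor $k$.

**Lemma 3.** If Eq. (9) holds and $\theta H\ge1$, then

$$\psi(\bar x,\bar s)\le50r/\theta,\qquad h(w^0,z)\le1050r/\theta^3.$$

*Proof.* Put $X=T_{w^0}^{-1}\bar x$, $Y=T_{w^0}\bar s$, $Z=T_{w^0}^{-1}z$, $h_i=h_i(w^0,z)$ and $\Gamma=21/\theta^2$. Feasibility gives $(Z-X)^T(Z^{-1}-Y)=0$, that is,

$$\sum_ig_i=0,\qquad g_i:=\langle X,Z^{-1}\rangle_i+\langle Y,Z\rangle_i-1-\langle X,Y\rangle_i.\tag{12}$$

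*Light cones.* Here $i\notin J$, so

$$X_i=e+T_{e+\alpha_i}^{-1}(x_i^*-e),\qquad Y_i=e+T_{e+\beta_i}^{-1}(s_i^*-e).$$

Both matrices have norm at most $1$. Thus $\|X_i-e\|$ and $\|Y_i-e\|$ are at most $\epsilon_i:=\frac54|u_i|\le\frac14$. Lemma 1a) and c) give $\psi_i(\bar x,\bar s)\le3\epsilon_i^2\le5|u_i|^2$. By Lemma 1e),

$$\begin{aligned}g_i&=h_i+\langle X-e,Z^{-1}-e\rangle_i+\langle Y-e,Z-e\rangle_i-\langle X-e,Y-e\rangle_i\\ &\ge h_i-\epsilon_i(2\sqrt{h_i}+2h_i)-\epsilon_i^2\ \ge\ h_i/4-5\epsilon_i^2\ \ge\ h_i/\Gamma-8|u_i|^2.\end{aligned}$$

*Heavy cones.* Since $\lambda+\lambda^{-1}\ge2$, Eq. (7) gives $\rho\le\theta$. So $\alpha\preceq\theta Hw$ and $\beta\preceq\theta Hw^{-1}$, and Eq. (9) yields

$$\langle X,Y\rangle_i=\langle\bar x,\bar s\rangle_i\le\frac{1+\theta H^2+\theta^2H^2}{N^2}\le1+\frac1\theta.$$

We claim that $X_i,Y_i\succeq e/\Gamma$. For $i\in J$ this follows from $\theta H/N\ge1/2$. For $i\notin J$, Eqs. (7) and (11) give

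$$\theta^2H^2\le\rho H(\lambda+\lambda^{-1})+\rho^2H^2\le5\rho H^2.$$

As $H\lambda^{\pm1}\ge1/4$, we get $\alpha_i,\beta_i\succeq(\theta^2/20)e$. Hence $\alpha_i\succeq(e+\alpha_i)/\Gamma$ and $\beta_i\succeq(e+\beta_i)/\Gamma$, which proves the claim. Consequently,

$$\psi_i(\bar x,\bar s)\le\frac1\theta+2\ln\Gamma\le\frac2\theta,\qquad g_i\ge\frac{h_i}\Gamma-2-\frac1\theta\ge\frac{h_i}\Gamma-\frac2\theta.$$

Summing over all cones and using Eqs. (10) and (12) gives $\psi(\bar x,\bar s)\le50r/\theta$ and $h(w^0,z)/\Gamma\le50r/\theta$. **Q.E.D.**

### 3.3 The sparse approximation of the projector

**Lemma 4.** Let $P$ be an orthogonal projector of order $n$, and let $\kappa,\zeta\in(0,1/2)$. With probability at least $1-\zeta$, one can compute a matrix $\tilde P$ that satisfies Eq. (8) and has at most $4/\kappa^2$ nonzeros in each row and column. The computation uses $O(\kappa^{-2}\log^2(2n)\log(n/\zeta))$ products of $P$ with a vector and $\tilde O(n\kappa^{-2})$ further operations.

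*Proof.* Label the indices by strings of $\ell=\lceil\log_2n\rceil$ bits. In one trial, give each index an independent random sign, and place it independently in one of $B=\lceil64(\ell+1)/\kappa^2\rceil$ random buckets. For each bucket form $\ell+1$ test vectors: its signed indicator and, for each bit, the restriction of that indicator to the indices with this bit equal to $1$. Multiply all test vectors by $P$. This gives their inner products with every row of $P$.

Fix an entry $(j,l)$. Row $j$ has norm at most $1$. So in each test for the bucket of $l$, the indices other than $l$ contribute a term with second moment at most $1/B$. By Chebyshev's inequality, with probability at least $3/4$ all $\ell+1$ such terms are at most $\kappa/4$ in absolute value. In that event the first test, multiplied by the sign of $l$, estimates $P_{jl}$ within $\kappa/4$. If also $|P_{jl}|\ge\kappa$, comparing the absolute values of the other tests with $\kappa/2$ reveals the bits of $l$.

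Perform $O(\log(n/\zeta))$ trials. With probability at least $1-\zeta$, for every $(j,l)$ the event occurs in more than half of them. For each row, decode one candidate index per bucket and trial, and estimate its entry by the median over all trials. Keep the estimates of absolute value at least $3\kappa/4$, and set all other entries to zero.

Every entry with $|P_{jl}|\ge\kappa$ is kept. Every kept entry has error at most $\kappa/4$, and hence $|P_{jl}|\ge\kappa/2$. This proves Eq. (8). The sparsity follows because the rows and columns of $P$ have norm at most $1$. **Q.E.D.**

### 3.4 The well-definedness of the probes

**Lemma 5.** Let $P$ be the orthogonal projector onto a subspace $L$, and let $\tilde P$ satisfy Eq. (8).

a) Probe$(\tilde P,i)$ stops after $O(\bar nM^2)$ steps. If $\tilde P=P$, it stops after $O(M^2)$ steps.

b) For its output $v_i$, there are $X\in e+L$ and $Y\in e+L^\perp$ with $X,Y\succ0$ and

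$$\begin{gathered}\omega(X)+\omega(Y)\le4M,\qquad\|X-e\|+\|Y-e\|\le M,\\ X_i\succeq\tfrac15\sqrt M\,v_i,\qquad Y_i\succeq\tfrac15\sqrt M\,v_i^{-1}.\end{gathered}$$

c) If $\tilde P$ is sparse as in Lemma 4, the probe costs $(\bar nM)^{O(1)}\log(2n)$ operations.

*Proof.* For $p=(\xi,\eta)$ and $p'=(\xi',\eta')$, define

$$Q(p,p')=\xi'^T(I-P)\xi+\eta'^TP\eta,\qquad t(p)=P\eta-(I-P)\xi.$$

Define $\tilde Q$ in the same way with $\tilde P$. The form $Q$ is symmetric and positive semidefinite, and

$$Q(p,p)=\|t(p)\|^2,\qquad P(\xi+\eta)=\xi+t(p),\qquad(I-P)(\xi+\eta)=\eta-t(p).\tag{13}$$

By Eqs. (2) and (8), $|f^T(\tilde P-P)g|\le(e^Tf)(e^Tg)/(8M)$ for all $f,g\succeq0$. By self-duality it follows that, for $p,p'\in\Omega$,

$$-e/8\preceq(\tilde P-P)(\xi+\eta)\preceq e/8,\qquad|\tilde Q(p,p')-Q(p,p')|\le M/8.\tag{14}$$

*A comparison point.* Give cone $i$ the weight $\pi_i=M$ and every other cone the weight $\pi_j=1$. Let $X^c$ minimize

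$$e^TX-\sum_j\pi_j\langle e,\ln X\rangle_j\quad\text{over }X\in e+L,\ X\succ0.$$

The sublevel sets are compact, so the minimizer exists. Its optimality condition says that the vector with blocks $Y_j^c=\pi_j(X_j^c)^{-1}$ lies in $e+L^\perp$. From $(X^c-e)^T(Y^c-e)=0$ we obtain

$$e^T(X^c+Y^c-2e)=M-1.$$

The blocks of $X^c$ and $Y^c$ share a spectral frame. Corresponding eigenvalues $x,y$ have $xy\ge1$, so $x+y\ge2$. In this frame, define $\xi^c$, $\eta^c$ and $t^c$ by the eigenvalues

$$x-\frac{2x}{x+y},\qquad y-\frac{2y}{x+y},\qquad\frac{x-y}{x+y}.$$

Then $\xi^c,\eta^c\succeq0$, $X^c-e=\xi^c+t^c$ and $Y^c-e=\eta^c-t^c$. Hence $p^c=(\xi^c,\eta^c)$ lies in $\Omega$, $P(\xi^c+\eta^c)=X^c-e$, and $t(p^c)=t^c$. Moreover,

$$\Bigl(\frac{x-y}{x+y}\Bigr)^2\le1-\frac4{(x+y)^2}\le x+y-2,$$

so $Q(p^c,p^c)\le M$.

*Every step moves towards $p^c$.* We claim that

$$G^T(p^c-p)\ge1/4.\tag{15}$$

In case (C1), Eq. (14) gives

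$$\tilde Q(p,p^c)\le\tfrac12\bigl(Q(p,p)+M\bigr)+\tfrac M8\le\tfrac12\tilde Q(p,p)+\tfrac{11}{16}M.$$

Thus $G^T(p^c-p)=\bigl(\tilde Q(p,p)-\tilde Q(p,p^c)\bigr)/M\ge5/16$.

In cases (C2) and (C3) we have

$$f^TX^c+g^TY^c\ge f^T\tilde x+g^T\tilde s.\tag{16}$$

This is immediate in (C2). In (C3), put $Z=T_{v_i}^{-1}X_i^c$, so that $T_{v_i}Y_i^c=MZ^{-1}$. Before rescaling, the left side of Eq. (16) is $q^T(Z+MZ^{-1})\ge2\sqrt M\,q^Te$. The right side is $2q^Tm$, which is smaller.

By Eq. (14), the values of $\tilde x$ and $\tilde s$ at $p^c$ dominate $X^c+\frac78e$ and $Y^c+\frac78e$. Since $G$ is the gradient of the affine function $p\mapsto f^T\tilde x+g^T\tilde s$, Eq. (16) gives $G^T(p^c-p)\ge7/8$. This proves Eq. (15).

*Part a).* The zeroed blocks change the inner product with any point of $\Omega$ by at most $1/16$. So $\hat G^T(p^c-p)\ge1/8$, and in particular $\hat G\ne0$. Projection onto $\Omega$ does not increase the distance to $p^c$. Each step therefore lowers $\|p-p^c\|^2$ by at least $1/(64\|\hat G\|^2)$, starting from a value of at most $2M^2$.

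The rows and columns of $\tilde P$ have norm at most $2$, so Eq. (2) gives $\|\hat G\|\le\|G\|\le6\sqrt{\bar n}$. If $\tilde P=P$, then $\|G\|\le2$. Both step counts follow.

*Part b).* At termination, let

$$X=e+\tfrac15P(\xi+\eta),\qquad Y=e+\tfrac15(I-P)(\xi+\eta).$$

By Eq. (14), $X\succeq\tilde x/5+e/2$ and $Y\succeq\tilde s/5+e/2$. As (C2) does not apply, $X,Y\succeq e/2$. As (C3) does not apply, $\tilde x_i=T_{v_i}m\succeq\sqrt M\,v_i$ and $\tilde s_i=T_{v_i}^{-1}m\succeq\sqrt M\,v_i^{-1}$. Eq. (2) gives $\|X-e\|+\|Y-e\|\le M$.

As (C1) does not apply, $t=t(p)$ satisfies $\|t\|^2\le17M/8$. For $a,a'\ge0$ we have $\min\{a+a',(a+a')^2\}\le2a+4a'^2$. Lemma 1c) and Eq. (13) now give

$$\omega(X)+\omega(Y)\le\frac15\sum_j\bigl(2\|\xi_j\|+2\|\eta_j\|+8\|t_j\|^2\bigr)\le\frac{2\sqrt2+17}5M\le4M.$$

*Part c).* Each $\hat G$ has $O(\bar nM^2)$ nonzero blocks, by its norm bound and the threshold. Projection onto $\Omega$ replaces every eigenvalue $\lambda$ by $\max\{\lambda-\nu,0\}$, for a common $\nu\ge0$ found by sorting. It keeps zero blocks zero. Hence $p$ always has $O(\bar n^2M^4)$ nonzero blocks.

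Each row and column of $\tilde P$ has $O(\bar n^2M^2)$ nonzeros. So $\tilde x-2e$, $\tilde s-2e$ and $G$ have $(\bar nM)^{O(1)}$ nonzeros and can be computed in sparse form. Only their blocks and block $i$ need to be examined. **Q.E.D.**

### 3.5 The improvement in each stage

**Lemma 6.** Suppose that Eq. (9) holds at the start of a stage and that $\tilde P$ satisfies Eq. (8). Then $w^+=T_{\hat w}v$ satisfies $\delta_i(w^+,x^*)\le H/2$ for all $i$.

*Proof.* Let $\bar X=T_{\hat w}^{-1}\bar x$, $\bar Y=T_{\hat w}\bar s$, $L=L_{\hat w}$ and $E=\omega(\bar X)+\omega(\bar Y)$. We have

$$\bar X-e-d\in L,\qquad\bar Y-e+d\in L^\perp,\qquad\|d\|\le1/8.\tag{17}$$

By orthogonality and Lemma 1d),

$$(\bar X-e)^T(\bar Y-e)\ge-\|d\|\bigl(\|\bar X-e\|+\|\bar Y-e\|\bigr)\ge-(1+E)/2.$$

Lemmas 1a) and 3 then give $E\le2\psi(\bar x,\bar s)+1\le M$.

Fix $i$ and take $X,Y$ from Lemma 5b). By Eq. (17) and Lemma 1a),

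$$\psi(\bar X,Y)+\psi(X,\bar Y)=E+\omega(X)+\omega(Y)+d^T(Y-e)-d^T(X-e)\le6M.$$

Every cone contributes a nonnegative amount to the left side. Lemma 1b) therefore gives

$$\langle\bar X,Y\rangle_i+\langle X,\bar Y\rangle_i\le12M+4\le16M.$$

The lower bounds on $X_i$ and $Y_i$ turn this into

$$\langle(w^+)^{-1},\bar x\rangle_i+\langle w^+,\bar s\rangle_i=\langle v^{-1},\bar X\rangle_i+\langle v,\bar Y\rangle_i\le80\sqrt M.$$

Finally, $x^*\preceq N\bar x$, $s^*\preceq N\bar s$ and $N\le2\theta H$. Hence

$$\delta_i(w^+,x^*)\le160\,\theta\sqrt M\,H=160\sqrt{125r\theta}\,H<H/2.$$

**Q.E.D.**

### 3.6 Polynomial convergence

**Theorem 1.** Let both problems in Eq. (1) be strictly feasible, and let $(x_o,\mu)$ be any warm start. Suppose that $r\ge\max\{1,r_*\}$, $\Lambda\ge\max\{1,\Lambda_*\}$, $\gamma\in(0,1/3)$ and $\zeta\in(0,1/2)$. Then Algorithm 1 finds a strictly feasible pair in $\mathcal N_2(\gamma)$ with $x^Ts\le k\mu$, at the following cost.

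a) With probability at least $1-\zeta$, it uses

$$\tilde O(\bar n^2r^4\Lambda)+O(\log\gamma^{-1})$$

solves and $\tilde O\bigl(n\Lambda(\bar nr)^{O(1)}\bigr)$ further operations.

b) The dense variant is deterministic and uses $O(r^4\Lambda+\log\gamma^{-1})$ iterations, for cones of any dimension. Each iteration consists of $O(1)$ products or inversions of matrices of order at most $n$ and $O(n^2\log 2n)$ further operations.

*Proof.* There are at most $2\Lambda$ stages. Run each sketch with fresh randomness and failure probability $\zeta/(2\Lambda)$, and assume that all sketches succeed. By Lemma 6, Eq. (9) holds throughout the loop.

In each stage, centering takes $O(r/\theta^3)=O(r^4)$ solves, by Lemmas 2 and 3. In a), the sketch takes $\tilde O(\kappa^{-2})=\tilde O(\bar n^2r^4)$ solves. Lemmas 4 and 5c) bound the remaining work.

In b), form $P_{\hat w}$ explicitly and advance all $k$ probes together. By Lemma 5a) there are $O(M^2)=O(r^4)$ rounds. Each round needs $O(1)$ products of $P_{\hat w}$ with an $n\times k$ matrix and $O(n\log 2n)$ further operations per probe.

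When the loop ends, $2\le H<1/\theta$. After the reset in line 3 there are three kinds of cones, by Eq. (11).

- A light cone has $w_i=e$, so $h_i(w,x^*)\le2\cosh|u_i|-2\le2|u_i|^2$.
- A cone in $J$ is heavy and still has $\delta_i(w,x^*)\le H$.
- A heavy cone outside $J$ had $w_i^{\pm1}\succeq e/(4H)$ before the reset, so Eq. (9) gives $\delta_i(e,x^*)\le4H^2$.

By Eq. (10), $h(w,x^*)=O(rH^2)=O(r^3)$. By Lemma 2, line 4 takes $O(r^3+\log\gamma^{-1})$ solves.

The output satisfies the equations by Eq. (6). It is interior because $|d_i|\le\sqrt{2\gamma/3}<1$. Up to scaling it is the pair $(e+d,e-d)$, whose gap is $k-\|d\|^2$. For this pair, the left side of Eq. (4) is

$$\sqrt2\,\bigl\|d^2-(e^Td^2/k)e\bigr\|\le\sqrt2\,\|d^2\|\le2\|d\|^2\le2\gamma/3.$$

The right side is at least $\gamma(1-\gamma/3)$, which is larger. Undoing the initial scaling completes the proof. **Q.E.D.**

## 4 Analysis of warm starting

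This section expresses Theorem 1 in terms of the distance and of changes in the optimal solution. It then compares the result with standard infeasible IPMs. Throughout, $\gamma$ is a fixed constant.

### 4.1 The complexity in terms of the distance

**Theorem 2.** The conclusion of Theorem 1 can be reached without any given bound on $r_*$, $\Lambda_*$ or $D$. With probability at least $1-\zeta$, the cost is $\bar n^2(1+D)^9$ solves and $n(\bar n(2+D))^{O(1)}$ further operations, up to constants and powers of $\log(n(2+D)/\zeta)$. The dense variant needs $O((1+D)^9)$ iterations.

*Proof.* We have $r_*\le2D^2$ and $\Lambda_*\le\sqrt2D$. For $\bar D=1,2,4,\dots$, run Algorithm 1 with $r=2\bar D^2$ and $\Lambda=2\bar D$. Abandon a run if it exceeds the bounds of Theorem 1 or meets an undefined step.

The last paragraph of the preceding proof uses only the final stopping test, so any output is correct. The first run with $\bar D\ge D$ succeeds with probability at least $1-\zeta$, and always in the dense variant. The budgets of the runs grow geometrically. **Q.E.D.**

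A step with $\|T_x^{-1}\Delta x\|\le1/2$ covers a Riemannian distance of at most $1$. If some sequence of $q$ such steps leads from $x_o$ to $x^*$, then $D\le q$. For cones of bounded dimension, the number of solves in Theorem 2 is therefore polynomial in the length of the best short-step sequence, up to logarithms. That sequence may be infeasible and may be chosen with knowledge of $x^*$.

### 4.2 The complexity after a change of the optimal basis

For linear programming, the parameters can be read off from the optimal solutions. Suppose that the previous and current problems have unique primal and dual optimal solutions $(x^o,s^o)$ and $(x^n,s^n)$. Let $B_o$ and $B$ be the supports of $x^o$ and $x^n$.

**Proposition 1.** Let $x_o$ be the central point of the previous problem at $\mu$. As $\mu\to0$ with both problems fixed, $\Lambda_*\le(1+o(1))\ln\mu^{-1}$ and

$$r_*\to|B\triangle B_o|+\sum_{i\in B\cap B_o}\min\Bigl\{1,\ln^2\frac{x_i^n}{x_i^o}\Bigr\}+\sum_{i\notin B\cup B_o}\min\Bigl\{1,\ln^2\frac{s_i^n}{s_i^o}\Bigr\}.$$

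*Proof.* Unique optimal pairs are strictly complementary, and the central paths converge to them. Since $x_is_i=\mu$ on both paths, the ratio $x_i^*/(x_o)_i$ tends to $x_i^n/x_i^o$ on $B\cap B_o$ and to $s_i^o/s_i^n$ outside $B\cup B_o$. On $B\triangle B_o$ it is of order $\mu$ or $\mu^{-1}$. **Q.E.D.**

So for small $\epsilon=k\mu$, the duality gap $\epsilon$ is restored in $\tilde O\bigl((1+r_*)^4\log\epsilon^{-1}\bigr)$ solves. The count $r_*$ includes variables that keep their status but change by a large factor.

### 4.3 A lower bound for standard infeasible IPMs

Take $k=4m+2$ linear cones, indexed by $1$, $2$ and four disjoint sets $I_1,\dots,I_4$ of size $m$. For $j=1,2$, let $a^j$ have entry $1$ at index $j$, entries $2$ on $I_j$, and zeros elsewhere. Choose $A$ such that

$$\begin{aligned}\ker A&=\{x:(a^1)^Tx=0,\ x\text{ is a multiple of }a^2\text{ on }\{2\}\cup I_2,\ x=0\text{ on }I_3\},\\ \operatorname{range}A^T&=\{s:(a^2)^Ts=0,\ s\text{ is a multiple of }a^1\text{ on }\{1\}\cup I_1,\ s=0\text{ on }I_4\}.\end{aligned}$$

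The previous problem has right-hand side $Ae$ and cost $e$, so its central point at $\mu=1$ is $(e,e)$. For $\Lambda\ge1$, let $x_1^*=\exp\Lambda$, $x_2^*=\exp(-\Lambda)$, and $x_j^*=1$ otherwise. The current problem has $b=Ax^*$ and $c=(x^*)^{-1}$. Thus $r_*=2$ and $D=\sqrt2\Lambda$.

**Theorem 3.** Consider iterates $(x,y,s,\tau)$ with $x,s,\tau>0$, starting at $(e,0,e,1)$, such that:

a) the residuals $Ax-\tau b$ and $A^Ty+s-\tau c$ remain scalar multiples of their initial values;

b) $\max_jx_js_j\le C\min_jx_js_j$;

c) every step has $\|T_x^{-1}\Delta x\|\le1/2$ and $\|T_s^{-1}\Delta s\|\le1/2$.

Then at least $\sqrt{m/2}\,\bigl(\Lambda-\ln(36C(m+1))\bigr)$ steps are needed to halve either residual of $(x,y,s)/\tau$.

*Proof.* Join consecutive iterates by segments. Along them a) still holds, and by c), condition b) holds with $9C$ in place of $C$. There are therefore continuous functions $t,t'$, both initially zero, with

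$$x/\tau\in(1-t)e+tx^*+\ker A,\qquad s/\tau\in(1-t')e+t'c+\operatorname{range}A^T.$$

Halving a residual requires $\max\{t,t'\}\ge1/2$. Consider the first point at which equality holds. The construction is symmetric between the primal and the dual, so assume $t=1/2$ and $t'\le1/2$.

For some scalar $\nu$, we have $s_1/\tau\ge1/2+\nu$ and $s_j/\tau=1+2\nu$ for all $j\in I_1$. So $s_1\ge s_j/2$. The bound on the products gives $x_1\le18Cx_j$ and $x_l\le9Cx_j$ for $j,l\in I_1$. Hence, for every $j\in I_1$,

$$\tfrac12\tau\exp\Lambda\le(a^1)^Tx\le18C(m+1)x_j.$$

On the other hand, $x_l=\tau$ for $l\in I_3$. Pairing the indices of $I_1$ with those of $I_3$ shows that $\|\ln x\|$ is at least the stated bound. Initially $\ln x=0$, and by c) each full or partial step changes $\ln x$ by a vector of norm at most $1$. **Q.E.D.**

Take $\Lambda=3\ln k$ and $C\le k$. Theorem 3 gives $\Omega(k^{1/2}\log k)$ steps, while Algorithm 1 needs $(\log k)^{O(1)}$ solves.

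The lower bound allows the barrier parameter to rise and fall, and allows different reduction rates for the two residuals. It covers the algorithm of Chen et al. (2022), which satisfies a), b) and c) by Theorem 3, Proposition 4 and Lemma 6 of that paper. On this instance their warm start has $x=s=e$ for every combination weight. The lower bound does not cover steps that are long in the local norm.

## 5 Conclusion

For cones of bounded dimension, the number of linear solves needed to warm start an SOCP problem is polynomial in the Riemannian distance between the old and new central points and polylogarithmic in the number of cones. For cones of any dimension, the number of dense matrix operations is independent of the problem size. Short-step methods that follow the usual infeasible paths have neither property.

The result is theoretical. Its constants are large, and its solve count improves on $k^{1/2}\Lambda$ only when $r$ is below about $k^{1/8}$. It remains open whether $r^4$ can be lowered to $r^{1/2}$, and whether the factor $\bar n^2$ can be removed.
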